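# Robust stability of integral delay systems with time-varying interval kernels is undecidable

Claude

*Autonomous unpublished manuscript*

*Abstract*— Robust exponential stability is shown to be undecidable for integral delay systems whose kernel varies arbitrarily in time between rational spline bounds. Three states and two uncertain entries suffice, or four states if all bounds are piecewise constant. The result persists when every time-invariant kernel between the bounds is known to be stable. Hence the existence of a common Lyapunov-Krasovskii (LK) functional cannot be decided, and no hierarchy of such LK conditions becomes exact at a computable order. For time-invariant kernels, in contrast, robust stability is shown to be decidable in every dimension when the interval widths are piecewise constant. With piecewise linear bounds and unrestricted dimension, it is equivalent to deciding whether a polynomial in $t_i$, $\cos t_i$, $\sin t_i$ vanishes somewhere on the unit cube.

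## 1. Introduction

Integral delay systems describe the internal dynamics of predictor controllers and the additional dynamics created by model transformations (Melchor-Aguilar et al. (2010)). Their kernels are seldom known or implemented exactly, and robust stability has mostly been studied with LK functionals (Morales-Sánchez & Melchor-Aguilar (2013), Melchor-Aguilar (2016)). Taghavian (2020) allowed each kernel entry to be any function between two splines, and gave an algebraic frequency domain algorithm that was less conservative on examples. All these tests can be inconclusive. Without uncertainty, the situation is much better. Necessary and sufficient conditions are available for integral delay systems (Ortiz et al. (2022)), and LK tests for retarded systems become exact at an order computable from the data (Gomez et al. (2019), Bajodek et al. (2023) and Aleksandrova (2026)). It is therefore natural to ask for an exact finite test for interval kernels.

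The question has two versions. The characteristic equation concerns time-invariant kernels, whereas a functional common to all admissible kernels also covers time-varying ones. The main result of this paper (Theorem 1) is that **no exact test exists in the time-varying case**, already for three states. The time-invariant case is then treated. An exact algorithm exists for piecewise constant widths (Theorem 2). For general splines and unrestricted dimension, one exists if and only if a trigonometric analogue of Tarski's exponential function problem is decidable (Theorem 3).

The closest earlier results concern switching among finitely many matrices. Boundedness is undecidable in discrete time (Blondel & Tsitsiklis (2000)), also with switched delays (Jungers et al. (2012)). Uniform stability in continuous time has recently been shown undecidable in dimension 94 and above (arXiv:2612.44214). These constructions rely on a freely designed list of modes. An interval kernel offers no such list, since every entry is chosen independently at every lag and instant, and is then integrated. Here the computation is stored in the switching times of a square wave, whose amplitude survives only if these times follow a Turing machine. Coding tapes by real numbers goes back to Moore (1990), and the use of machine mortality in stability problems to Blondel et al. (2001).

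Section 2 states the problems and section 3 proves the main results. Section 4 gives a procedure that stops exactly on the robustly stable time-varying systems. Examples and conclusions follow in sections 5 and 6. Throughout, $|.|$ acts element-wise, $\|.\|$ is the maximum or essential supremum norm unless stated otherwise, $\rho\{.\}$ is the spectral radius, $*$ is convolution, $1_I$ is an indicator function, $y_+=\max\{y,0\}$ and $j=\sqrt{-1}$.

## 2. Preliminaries

Consider the system

$$x(t)=\int_0^{\bar\tau}A(t,\tau)x(t-\tau)\,d\tau,\qquad t\ge0 \tag{1}$$

where $x(t)\in\mathbb R^n$ and $x=\varphi$ on $[-\bar\tau,0)$. A kernel is *admissible* if it is Borel measurable and satisfies, element-wise,

$$\underline A(\tau)\le A(t,\tau)\le\bar A(\tau) \tag{2}$$

The set of admissible kernels is called a *band*. The bounds are splines, meaning piecewise polynomials with rational coefficients on a grid of rational step $h$, with $\bar\tau/h\in\mathbb N$. Jumps at the knots are allowed. Write $\hat A=(\bar A+\underline A)/2$ and $R=(\bar A-\underline A)/2$. If $\mu$ bounds the induced norm of the admissible kernels, the unique solution of (1) satisfies

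$$\|x(t)\|\le\mu e^{\mu t}\int_{-\bar\tau}^0\|\varphi(u)\|\,du \tag{3}$$

The band is *TV-stable* if there are $C,\lambda>0$ such that $\|x(t)\|\le Ce^{-\lambda t}\|\varphi\|$ for all admissible kernels and all bounded $\varphi$. This is equivalent to the existence of a common LK functional, that is, a functional comparable to $\|\varphi\|^2$ which decays at a fixed exponential rate along all solutions. Indeed, one may take the supremum of $e^{2\lambda t}\|x_t\|^2$ over $t\ge0$ and all admissible kernels, where $x_t$ is the history at time $t$.

The band is *TI-stable* if, for every admissible kernel independent of $t$, all roots of

$$\det(I-M(s))=0,\qquad M(s)=\int_0^{\bar\tau}A(\tau)e^{-s\tau}d\tau \tag{4}$$

lie in the open left half plane. This is the property studied by Taghavian (2020).

A *configuration* of a deterministic Turing machine consists of a state, a scanned symbol, and two arbitrary infinite words to the left and right of the head. An instruction reads the state and the scanned symbol, writes a symbol, changes the state and moves the head. The machine is *immortal* if some configuration has an infinite run, and *mortal* otherwise. By compactness, a machine with arbitrarily long runs is immortal.

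**Lemma 1 (Hooper (1966), Blondel et al. (2002))**

The halting problem reduces to mortality, which is therefore undecidable. Moreover, there is an immortal machine with no periodic configuration.

## 3. Main results

The first step is to express runs by conditions on a real sequence. Given an integer $B$ and sets $E_0,\dots,E_3$, call a triple $(d_0,d_1,d_2)$ *legal* if $\ell_\nu\in E_\nu$ for all $\nu$, where

$$\ell_0=d_0,\quad\ell_1=Bd_1-d_0,\quad\ell_2=Bd_2-d_0,\quad\ell_3=Bd_0-d_2 \tag{5}$$

A sequence in $E_0$ is legal if all its consecutive triples are legal.

**Lemma 2**

From a machine one can compute $B$ and finite unions $E_\nu$ of compact rational intervals, with $E_0\subset[0,1]$, such that:

1. An infinite run gives a legal sequence $(d_k)_{k\ge0}$.
2. A legal sequence infinite to the left gives arbitrarily long runs. If the sequence is periodic, the machine has a periodic configuration.

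Proof:

Let the symbols be $0,\dots,n_a-1$. Number the pairs (instruction, side), where the side is left or right, by labels $1,\dots,n_l$. Set $B=2n_a+n_l$, and let $E_0$ consist of the numbers

$$d=\frac1B\Big(l+\frac{\xi}{B+2}\Big),\qquad l\in\{1,\dots,n_l\},\quad\xi\in[0,1]$$

For $d,d'\in E_0$, the value of $Bd'-d$ determines both labels and $B\xi'-\xi$. This is because the integers $Bl'-l$ are distinct, while $(B\xi'-\xi)/(B+2)$ ranges over an interval shorter than one. Hence $E_1,E_2,E_3$ can be chosen to express, respectively, the following conditions:

- The label $(\iota,\text{left})$ is followed by $(\iota,\text{right})$. The latter is followed by some $(\iota',\text{left})$, where $\iota'$ starts in the state in which $\iota$ ends.
- If the instruction of $d_k$ moves the head away from the side of $d_k$ and writes $a$, then $B\xi_{k+2}-\xi_k=2a$.
- If it moves the head towards that side, and the instruction of $d_{k+2}$ reads $a$, then $B\xi_k-\xi_{k+2}=2a$.

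Coding a word $a_0a_1\cdots$ by $\xi=\sum 2a_iB^{-i-1}$ proves the first claim. For the second, decode any $\xi\in[0,1]$ into a word $D(\xi)$ as follows. If $B\xi\in[2a,2a+1]$ for a symbol $a$, let $D(\xi)$ be $a$ followed by $D(B\xi-2a)$. Otherwise let $D(\xi)=00\cdots$. The last two conditions then say that the correct symbol is added to or removed from the decoded word. Thus successive left-right pairs decode into successive configurations. ∎

Next, legality is expressed by the extremality of an area. A *transition* is a measurable $v:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-6)$ and $1$ on $(6,\infty)$, almost everywhere. Its *position* is $p=6-\int_{-6}^6v$, and it is *sharp* if $v=1_{[p,\infty)}$. Non-sharp transitions must be considered because the kernel may blur a switching. Fix $H=10^4$.

**Lemma 3**

One can compute a rational $S_*>0$, a piecewise constant $q\ge0$ and continuous piecewise linear $G_0,\dots,G_3$, all with rational data and supported in $[0,H/2]$, with the following property. For any transitions $v_0,\dots,v_3$ with gaps $d_i=p_{i+1}-p_i$,

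$$\int q(u)\Big(\sum_{i=0}^3(G_i'*v_i)(u)\Big)_+du\le S_* \tag{6}$$

Equality implies that $(d_0,d_1,d_2)$ is legal. For sharp transitions with legal gaps, equality holds.

Proof:

For a transition $v$, let $e(u)=\int_{-\infty}^uv-(u-p)_+$. For $u\ge p$ this equals $\int_u^\infty(1-v)$, so $e\ge0$ everywhere. Also, $e$ is 1-Lipschitz and vanishes outside $[-6,6]$, so $e\le6$.

Let $G$ be continuous and piecewise linear, with slope jumps $\kappa_k$ at finitely many points $u_k$. Then

$$\langle G,v\rangle(u):=G(u-6)+\int_{-6}^6G'(u-u')v(u')du'=G(u-p)+\sum_k\kappa_ke(u-u_k) \tag{7}$$

as is checked for affine $G$ and for $G=(u-u_k)_+$. This quantity depends only on the restriction of $G$ to $[u-6,u+6]$. It equals $(G'*v)(u)$ if $G$ has compact support.

For a quadruple of such functions, set $Y=\sum_i\langle G_i,v_i\rangle$ and call $\int_{-40}^{40}Y_+$ its area. Let $Y^0=\sum_iG_i(u-p_i)$, which is the value of $Y$ for sharp transitions. Two types of quadruple are used.

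*Type I.* Take $G_i=G_{i+1}=(30-|u|)/2$, and the other two functions zero. By (7), $Y\le Y^0$. The area of $Y^0$ is

$$900-d_i^2/4 \tag{8}$$

*Type II.* Let $\ell=\sum c_ip_i$, where $\sum c_i=0$ and $|\ell|\le1$ for all positions. Let $\beta\ge0$ be a $C^1$ piecewise quadratic function supported in $[-2,2]$, such that $\beta''$ has total variation at most one. In particular $|\beta''|\le1/2$. Take $G_i=-c_iu$, and add $30-|u|-\beta'(u-30)$ to $G_0$. Then

$$Y^0(u)=\ell+30-|u-p_0|-\beta'(u-p_0-30)$$

This function increases up to $p_0$ and then decreases, and both its zeros lie in $[-38,38]$. Its area is found by integrating from the left zero to $p_0+30+\xi$ and maximizing over $\xi$. The result is

$$(30+\ell)^2-\psi(\ell),\qquad\psi(\ell)=\min_\xi\big\{(\ell-\xi)^2/2+\beta(\xi)\big\} \tag{9}$$

Here $\psi\ge0$, and $\psi(\ell)=0$ exactly when $\beta(\ell)=0$. By (7), $Y=Y^0-2e_0+Y^1$ with $\int|Y^1|\le\int e_0$. Since $Y^0\ge17>2e_0$ on $[-6,6]$, subtracting $2e_0$ lowers the area by $2\int e_0$. Adding $Y^1$ raises it by at most $\int e_0$. So the area of $Y$ is at most (9).

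Now divide each $\ell_\nu$ and $E_\nu$ by $12(B+1)$. Fix $\nu$ and write $\ell_\nu=\sum_{i=0}^2\gamma_id_i$. Since $|d_i|\le12$, all eight forms $\sum\pm\gamma_id_i$ are bounded by one. Construct $\beta_\nu$ by placing a small positive quadratic B-spline on each component of $(-2,2)\setminus E_\nu$.

Take the eight type II quadruples of these forms, each with weight $1/8$. Use $\beta=\beta_\nu$ when all signs are positive, and $\beta=0$ otherwise. Take also the three type I quadruples, with weights $4\gamma_i^2$. The terms $\gamma_i^2d_i^2$ in (8) and (9) cancel, and the weighted total area is at most

$$900\Big(1+4\sum_i\gamma_i^2\Big)-\psi_\nu(\ell_\nu)/8 \tag{10}$$

with equality for sharp transitions. Let $S_*$ be the sum over $\nu$ of the constant terms in (10).

It remains to place the 44 quadruples side by side. Choose $G_0,\dots,G_3$ supported in $[0,4500]$ so that $G_i(100m+u)$, $|u|\le46$, is the $m$-th quadruple. Let $q$ equal the $m$-th weight on $[100m-40,100m+40]$, and zero elsewhere. The left side of (6) is then the weighted sum of all the areas. ∎

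Lemma 3 is now applied to the past of a scalar signal $w$. At time $t$, consider the four windows

$$v_i(u)=\tfrac12\big(1+(-1)^iw(t-(4-i)H+u)\big),\qquad|u|\le H/2 \tag{11}$$

extended by $0$ to the left and by $1$ to the right. With $U=4(H-12)$, define piecewise constant kernels $g$ and $f$ by

$$g(\tau)=\frac12\sum_{i=0}^3(-1)^iG_i'(\tau-(3-i)H)$$

$$(f*w)(t)=\frac1U\sum_{i=0}^3(-1)^i\int_{6\le|u|\le H/2}\operatorname{sgn}(u)\,w(t-(4-i)H+u)\,du$$

Set $L_0=U\|q\|\int|g|$ and $\varepsilon=1/(2S_*+2L_0)$, and let

$$\Phi[w](t)=(1-\varepsilon S_*)(f*w)(t)+\varepsilon\int q(u)\,(g*w)_+(t-H+u)\,du \tag{12}$$

**Lemma 4**

If $|w|\le1$, then $\Phi[w](t)\le1$. Equality implies that the windows (11) are transitions with legal gaps. Equality holds if they are sharp transitions with legal gaps.

Proof:

Since $\int G_i'=0$, one has $(g*w)(t-H+u)=\sum_i(G_i'*v_i)(u)$ for $0\le u\le H/2$. Put $P=(f*w)(t)$. Then $P\le1$, with equality exactly when all four windows are transitions.

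In general, the windows can be turned into transitions by a change in $w$ of $L^1$ norm $U(1-P)$. By (6), the integral in (12) is thus at most $S_*+L_0(1-P)$. This gives $\Phi[w](t)\le1-(1-P)/2$. When $P=1$, Lemma 3 gives the remaining claims. ∎

The system can now be written down. Let $\chi=1_{[0,1]}$, $b=\frac12(1_{[0,1]}-1_{[H+1,H+2]})$ and $\bar\tau=5H$, and consider

$$\begin{aligned}x_1(t)&=(\chi*b*x_1)(t)+\int\theta(t,\tau)x_3(t-\tau)d\tau\\x_2(t)&=(g*x_1)(t)\\x_3(t)&=(1-\varepsilon S_*)(f*x_1)(t)-(b*x_1)(t)+\int\alpha(t,\tau)x_2(t-\tau)d\tau\end{aligned} \tag{13}$$

The only uncertain entries are

$$0\le\theta(t,\tau)\le\chi(\tau),\qquad0\le\alpha(t,\tau)\le\varepsilon q(H-\tau) \tag{14}$$

For $t\ge H$, the signal $c=x_3+b*x_1$ satisfies $-\Phi[-x_1]\le c\le\Phi[x_1]$. Moreover,

$$x_1(t)=\int_0^1\big[(1-\theta(t,\tau))(b*x_1)(t-\tau)+\theta(t,\tau)c(t-\tau)\big]d\tau \tag{15}$$

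Therefore, for $t\ge H+1$, the signal $w=x_1$ satisfies

$$|w|\le\chi*\Psi[w],\qquad\Psi[w]=\max\{|b*w|,\Phi[w],\Phi[-w]\} \tag{16}$$

The function $\Psi[w]$ is continuous in $t$. Its value at $t$ depends only on $w$ on $[t-9H/2,t]$, and is Lipschitz in the $L^1$ norm there. By Lemma 4 and homogeneity, it does not exceed the essential supremum of $|w|$ on that interval.

The term $b*w$ can sustain the amplitude between two switchings, but only $\Phi$ can carry it through a switching. The next lemma makes this precise.

**Lemma 5**

Let $w:\mathbb R\to[-1,1]$ satisfy (16) almost everywhere, and let $\Psi[w](t^*)=1$ for some $t^*$. Then there are times $(t_k)_{k\le0}$ such that:

- the sequence $d_k=t_{k+1}-t_k-H$ is legal;
- $w$ equals alternately $+1$ and $-1$ almost everywhere on the intervals $(t_k+12,t_{k+1}-12)$;
- $\int_{t_k-12}^{t_k+12}w=0$.

Proof:

Say that $t$ is *marked* with sign $\sigma=\pm1$ if $\Phi[\sigma w](t)=1$. Note that $(b*w)(t)=\sigma$ implies, almost everywhere,

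$$w=\sigma\ \text{ on }(t-1,t),\qquad w=-\sigma\ \text{ on }(t-H-2,t-H-1) \tag{17}$$

Suppose a closed interval contains no marked time, and $\Psi[w]=1$ at its right end. At any of its points $t$ with $\Psi[w](t)=1$, one has $|(b*w)(t)|=1$. Then (17), (16) and continuity give $\Psi[w]=1$ on $[t-2,t]$. By induction $|b*w|=1$ on the whole interval. Being continuous, $b*w$ is constant there.

By (17), $b*w$ cannot take the same value $\pm1$ at $t^*$ and at $t^*-H-1$. Hence a marked time exists.

Let $t$ be marked with sign $\sigma$. By Lemma 4, $w=\sigma$ on $(t-2H+6,t-H-6)$ and $w=-\sigma$ on $(t-H+6,t-H/2)$. Thus $\Psi[w](t-H+7)=1$ by (16). By (17), $b*w$ cannot take the same value $\pm1$ at $t-H-6$ and at $t-H+7$. So there is a marked time $t'$ with $|t'-(t-H)|\le7$. Comparing the overlapping intervals on which $w$ is constant shows that its sign is $-\sigma$.

For $i=0,1,2$, window $i$ of $\sigma w$ at $t$ is then a translate of window $i+1$ of $-\sigma w$ at $t'$. Both therefore give the same absolute position $t-(4-i)H+p_i$. Repeating the argument produces a sequence of absolute positions, infinite to the left, any four consecutive members of which belong to one marked time. After discarding the last two members, the claims follow from Lemma 4 and the definition of position. ∎

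**Theorem 1**

From any Turing machine one can compute a band with $n=3$, two uncertain entries, piecewise constant $R$ and piecewise linear $\hat A$, such that:

(a) The band is TI-stable, and $\|x(t)\|\le C\|\varphi\|$ holds with one constant $C$ for all admissible kernels.

(b) If the machine is mortal, the band is TV-stable.

(c) If the machine is immortal, some admissible kernel has a solution with $|x_1(t)|=1$ for all $t\ge0$.

(d) If the machine has no periodic configuration, every admissible kernel periodic in $t$ gives an exponentially stable system.

The same holds with $n=4$ and piecewise constant bounds. Consequently, TV-stability is undecidable for every fixed $n\ge3$, even among bands satisfying (a).

Proof:

Take the band (13)-(14).

(a) Let $m(t)$ be the essential supremum of $|x_1|$ on $[t-\bar\tau,t]$, and fix $t_0\ge H+1$. Compare $x_1$ with its truncation at the levels $\pm m(t_0)$. By (16) and the Lipschitz property of $\Psi$, the excess $e=(|x_1|-m(t_0))_+$ satisfies $e(t)\le C\int_{t_0}^te$ for $t\ge t_0$. Gronwall's inequality gives $e=0$. Hence $m$ is non-increasing on $[H+1,\infty)$, and the uniform bound follows from (3) and (13).

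In particular, no time-invariant kernel has a root in the open right half plane. Suppose $j\omega$ is a root. Since $x_1=0$ forces $x_2=x_3=0$, there is a real solution on $\mathbb R$ with $x_1=\cos\omega t$. Then (16) gives $\Psi[x_1](0)=1$. By Lemma 5, $\cos\omega t$ equals $+1$ on one interval and $-1$ on another, which is impossible.

(b) It is claimed that for some integer $J\ge2$, every solution satisfies

$$|x_1(t)|\le(1-1/J)\,m(t-J),\qquad t\ge J+H+1 \tag{18}$$

Suppose not. Shift and normalize a violating solution for each $J$, and set it to zero before $-J-\bar\tau$. This gives functions $w_J$ with $|w_J|\le1$ that satisfy (16) on $[-J,\infty)$ and have $(\chi*\Psi[w_J])(0)>1-1/J$.

A subsequence converges weak-star in $L^\infty(\mathbb R)$ to some $w$. Its convolutions with $b$, $f$ and $g$ converge pointwise and boundedly. By dominated convergence, so do $\Psi[w_J]$ and $\chi*\Psi[w_J]$. Thus $w$ satisfies (16) almost everywhere and $(\chi*\Psi[w])(0)=1$, which forces $\Psi[w](0)=1$. Lemmas 5 and 2 now give arbitrarily long runs, contradicting mortality.

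By (18), $m(t+J+\bar\tau)\le(1-1/J)m(t)$ for $t\ge H+1$. Hence $x_1$ decays exponentially and uniformly, and so do $x_2$ and $x_3$.

(c) Let $(d_k)_{k\ge0}$ be legal. Set $t_0=-10H$ and $t_{k+1}=t_k+H+d_k$. Define $x_1=(-1)^k$ on $[t_k,t_{k+1})$, $x_1=0$ before $t_0$, and $x_2=g*x_1$.

Let $k\ge5$ and $t\in[t_k-1,t_k+2]$. Since all $d_i\in[0,1]$, the windows of $(-1)^kx_1$ at $t$ are sharp transitions with positions in $[-6,1]$ and legal gaps. So $\Phi[(-1)^kx_1](t)=1$. At these times choose $\alpha(t,\tau)=\varepsilon q(H-\tau)$ wherever $(-1)^kx_2(t-\tau)>0$. Set $\alpha=0$ in all other cases, and define $x_3$ by (13). Then

$$c=(-1)^k\ \text{ on }[t_k-1,t_k+2],\qquad b*x_1=(-1)^k\ \text{ on }[t_k+2,t_{k+1}]$$

For $t\in[t_k,t_{k+1})$ and $\tau\in[0,1]$, choose $\theta=1$ if $t-\tau\le t_k+2$, and $\theta=0$ otherwise. Then (15) holds, and so (13) holds for all $t\ge0$.

(d) Let $T\ge\bar\tau$ be a period of the kernel. By (3), the period map sends $L^2$ histories boundedly into $L^\infty$, so it is a Hilbert-Schmidt operator on $L^2$. By (a) its powers are bounded. If the system is not exponentially stable, this map therefore has an eigenvalue $\lambda$ with $|\lambda|=1$. This gives a complex solution on $\mathbb R$ with $X(t+T)=\lambda X(t)$, which may be normalized by $\|X_1\|=1$.

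Each $w_\phi=\operatorname{Re}(e^{j\phi}X_1)$ satisfies (16). Hence the continuous function $\Psi[w_\phi](t)$ has maximum one over $(\phi,t)\in[0,2\pi]\times[0,T]$. Apply Lemma 5 at a maximizer. Then $e^{j\phi}X_1=\pm1$ on a subset of the negative axis of lower density greater than $1/2$. This set meets its translate by $T$ in positive measure, so $\lambda=\pm1$ and $w_\phi$ is periodic.

Far to the left, the times $t_k$ are exactly the zeros of $t\mapsto\int_{t-H/4}^{t+H/4}w_\phi$. So $(d_k)$ is periodic there, and Lemma 2 gives a periodic configuration. This is a contradiction.

The only entry of (13) that is not piecewise constant is $\chi*b$. Adding the state $x_4=b*x_1$ and writing $\chi*x_4$ in the first equation removes it, and leaves the argument unchanged. Larger dimensions are obtained by adding zero rows and columns. Undecidability follows from (b), (c) and Lemma 1. ∎

For the same class of data, the time-invariant problem has an exact solution. The root isolation step below follows McCallum & Weispfenning (2012).

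**Theorem 2**

TI-stability is decidable for bands with piecewise constant $R$, for arbitrary $n$ and an arbitrary spline $\hat A$.

Proof:

Scale time so that $h=1$. Apply the argument principle along the segment from $\hat A$ to any admissible $A(\tau)$. It shows that the band is TI-stable exactly when no admissible kernel has an imaginary root and $\hat A$ is stable. Once imaginary roots are excluded, the stability of $\hat A$ is determined by a winding number, which can be computed by approximation. So it suffices to decide whether a root $j\omega$ with $\omega\ge0$ occurs.

At frequency $\omega>0$, an entry with half-width $r$ contributes the compact convex set

$$Z=\Big\{\int\delta(\tau)e^{-j\omega\tau}d\tau:\ |\delta|\le r\Big\}$$

Its support function in the direction $e^{j\phi}$ is

$$\int r(\tau)|\cos(\omega\tau+\phi)|\,d\tau=\frac2\pi\int r+O(1/\omega) \tag{19}$$

where integration by parts gives a computable constant. The transform $\hat M(j\omega)$ of $\hat A$ is also $O(1/\omega)$.

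*High frequencies.* Put $R_0=\int R$. The number $\rho\{R_0\}$ is algebraic, so it differs from $\pi/2$ and the two can be compared. If $\rho\{R_0\}>\pi/2$, then for large $\omega$ the polynomial $\det(I-\hat M(j\omega)-\lambda R_0)$ has a complex zero $\lambda$ close to $1/\rho\{R_0\}$. By (19), the perturbation $\lambda R_0$ is attainable, and the band is not TI-stable. If $\rho\{R_0\}<\pi/2$, then (19) gives a computable $\bar\omega$ beyond which $\rho\{|M(j\omega)|\}<1$.

*Low frequencies.* The matrix $M(0)$ ranges over a rational box, and the range of the determinant is found from the vertices. If this range excludes zero, a Lipschitz bound excludes roots on a computable interval $[0,\omega_0]$, with $\omega_0>0$.

*The remaining range.* Fix an integer $K>\bar\omega+2$. The value (19) is attained only by $\delta=r\operatorname{sgn}\cos(\omega\tau+\phi)$. Hence, for $\omega\le K$, every point of $Z$ is attained by some $\delta=\lambda r\sigma$ with $\lambda\in[0,1]$. Here $\sigma$ starts each grid cell at $+1$ and changes sign at offsets $0\le\tau_1\le\dots\le\tau_K\le1$, which depend on the entry and the cell. All such choices are admissible.

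After multiplication by a power of $\omega$, the determinant in (4) becomes a polynomial over $\mathbb Q(j)$ in

$$\omega,\quad\lambda,\quad\tau_i,\quad e^{-j\omega},\quad e^{-j\omega\tau_i} \tag{20}$$

So far $R$ could be any spline. If it is piecewise constant, the $\tau_i$ occur only in the exponentials. These are rational functions of $u=\tan(\omega/2K)$ and $u_i=\tan(\omega\tau_i/2K)$, and the order constraints read $0\le u_1\le\dots\le u_K\le u$. Tarski's quantifier elimination removes all $\lambda$ and $u_i$. What remains is a Boolean combination of sign conditions on rational polynomials $P(\omega,u)$, to be tested along $u=\tan(\omega/2K)$. These polynomials may be taken irreducible and pairwise coprime.

By Lindemann's theorem, $\omega>0$ and $u$ are never both algebraic on this curve. So the functions $P(\omega,\tan(\omega/2K))$ are not identically zero, and no two have a common zero. Their zeros are also simple. Indeed, the derivative is $P_\omega+(1+u^2)P_u/2K$. If this is coprime to $P$, a multiple zero would be an algebraic point. If it is divisible by $P$, the function solves a first order homogeneous linear differential equation and never vanishes.

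Choose rational end points in $(0,\omega_0]$ and $[\bar\omega,K]$ at which no $P$ vanishes identically in $u$. All zeros between them can then be isolated by interval arithmetic, and every sign pattern can be listed. ∎

For wider classes of splines, the variables $\tau_i$ remain in (20). This leads to the following problem.

**Problem (S):** Given a rational polynomial $P$, decide whether $P(t_1,\cos t_1,\sin t_1,\dots,t_m,\cos t_m,\sin t_m)=0$ has a solution in $[0,1]^m$.

Problem (S) is decidable under Schanuel's conjecture (Macintyre & Wilkie (1996)), and no unconditional algorithm appears to be known. To show that it cannot be avoided, a quantitative form of an extremal property from the Markov moment problem (Krein & Nudelman (1977)) is needed. In the rest of this section, vector norms are Euclidean.

**Lemma 6**

Let $0\le a'(\tau)\le\tau$ and $0\le a''(\tau)\le1-\tau$ be kernels on $[0,1]$, with Laplace transforms $m'$ and $m''$. Define

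$$\zeta=(z,y)^T=\big(1-s(m'+m''),\ m'+m''-sm'\big)^T$$

Every $\zeta^t=(e^{-st},te^{-st})^T$ with $t\in[0,1]$ is of this form. For $s=j\omega$ and $1/2\le\omega\le3/2$, one has $|z|\le1$, and $|z|=1$ implies $\zeta=\zeta^t$ for some $t\in[0,1]$. Moreover, there is an absolute integer constant $C_0$ such that any two such vectors satisfy

$$\|\zeta_1-\zeta_2\|^2\le C_0\kappa,\qquad\kappa=1-\operatorname{Re}(\bar z_2z_1) \tag{21}$$

Proof:

The kernels $a'=\tau1_{[0,t]}$ and $a''=(1-\tau)1_{[0,t]}$ give $\zeta^t$. In general, put $a=a'+a''\in[0,1]$. Then

$$\operatorname{Im}z=-\omega\int_0^1a\cos\omega\tau\,d\tau\le0,\qquad\operatorname{Im}(e^{j\omega}z)=\omega\int_0^1(1-a)\cos\omega(1-\tau)\,d\tau\ge0$$

So $z=|z|e^{-j\omega t}$ for some $t\in[0,1]$. Let $\delta=|a-1_{[0,t]}|\le1$. Taking the real part of $1-e^{j\omega t}z$ gives

$$1-|z|=\omega\int_0^1\delta(\tau)|\sin\omega(\tau-t)|\,d\tau\ge c\Big(\int\delta\Big)^2$$

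with an absolute $c>0$. Both $a'$ and $a''$ differ from the kernels of $\zeta^t$ by at most $\delta$. Hence $\|\zeta-\zeta^t\|^2\le C(1-|z|)$. Finally, $1-|z_i|\le\kappa$ and $|z_1-z_2|^2\le2\kappa$. These give $|t_1-t_2|^2\le C\kappa$, and (21) follows. ∎

**Theorem 3**

TI-stability for spline bounds of any degree reduces to Problem (S). Conversely, Problem (S) reduces to TI-stability for piecewise linear bounds with $h=1$ and $\bar\tau=2$, the dimension $n$ being part of the input. Thus either both problems are decidable or neither is.

Proof:

In (20), use $\omega/K$, $\lambda$, $\tau_i$ and $\omega\tau_i/K$ as variables in $[0,1]$. Add slack variables for the order constraints and for $\omega\ge\omega_0$. The sum of the squares of all the resulting real equations is an instance of (S). The rest of the algorithm of Theorem 2 is unchanged. The converse takes four steps.

*Step 1: a normal form.* Let $v$ be a complex unknown vector, and let $p_0,p_1,p_2$ be linear forms over $\mathbb Q(j)$. A *link* is the condition that, for some $t\in[0,1]$,

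$$p_1v=e^{-jt}p_0v,\qquad p_2v=te^{-jt}p_0v$$

A link with $p_0=p_2=0$ is a linear equation. Call a link *generating* if $p_1v$ and $p_2v$ are two new unknowns. Start from one unknown $v_0$, and introduce all others by generating links. Then $v_0=0$ forces $v=0$, so nonzero solutions may be normalized by $v_0=1$.

A chain of seven generating links rotates a number by an arbitrary angle. So equality of two moduli can be imposed. A multiple of the sum of two rotations of $v_0$ is a free variable in a disk of any chosen size. Now $a$ is real exactly when $|1+ja|=|1-ja|$. For real $a$ and $b$, the relation $b=a^2$ is equivalent to $|1+b|=|1-b+2ja|$. Hence all polynomial relations between bounded real variables can be imposed.

A generating link applied to $v_0$ supplies $\cos t$, $\sin t$ and $t\cos t$ as real variables. It therefore supplies $t$, because $\cos t>0$. Thus (S) reduces to the existence of a nonzero $v$ satisfying finitely many links.

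*Step 2: a contraction.* Replace $j$ by $s$ in the coefficients of the forms, and write $F^\sim(s)=F(-s)^T$. For each link, let $p$ be the matrix with rows $p_1,p_2$. Take new independent vectors $\zeta_1,\zeta_2$ as in Lemma 6, and set

$$D=(1-z_2^\sim z_1)p_0^\sim p_0+C_0^{-1}(\zeta_2p_0-p)^\sim(\zeta_1p_0-p)$$

Let $s=j\omega$ with $1/2\le\omega\le3/2$, and put $e_i=(\zeta_ip_0-p)v$. From $2\operatorname{Re}e_2^*e_1\ge\|e_1\|^2-\|e_1-e_2\|^2$ and (21),

$$2\operatorname{Re}v^*Dv\ge\kappa|p_0v|^2+C_0^{-1}\|e_1\|^2 \tag{22}$$

Since $|1-\bar z_2z_1|^2\le2\kappa$, the quantity $\|Dv\|^2$ is at most a computable multiple of the right side. So for a small computable rational $\eta>0$, the matrix $Q=I-\eta\sum D$, summed over the links, satisfies

$$\|Qv\|^2\le\|v\|^2-\eta\sum\operatorname{Re}v^*Dv\le\|v\|^2$$

If $\|Qv\|=\|v\|$ at $\omega=1$, then (22) and Lemma 6 show that $v$ satisfies every link. Conversely, if $v$ satisfies the links, choosing $\zeta_1=\zeta_2=\zeta^t$ in each gives $Q(j)v=v$.

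*Step 3: closing the loop.* Let $\Theta$ be diagonal, with entries $1-sm(s)$ formed from independent kernels $0\le a\le1$ on $[0,1]$. Define

$$\Omega=L\,\Theta\,e^{-s}Q,\qquad L(s)=\frac{s-1}{s+1}\Big(\frac{\delta s}{s^2+\delta s+1}\Big)^{19}$$

Note that $e^{-s}m(-s)$ is the transform of $a(1-\tau)$. Also, in each link $\zeta_1$ acts on the scalar $p_0v$, while $\zeta_2^\sim$ always has the column $p_0^\sim$ on its left. Therefore

$$\Theta e^{-s}Q=K_3K_2K_1,\qquad K_i=X_i+Y_i\Delta_iZ_i \tag{23}$$

Here $K_1$ appends to $v$ the signals $m'p_0v$ and $m''p_0v$ of each $\zeta_1$, the factor $K_2$ forms $e^{-s}Qv$ from these, and $K_3=\Theta$. The $\Delta_i$ are diagonal, and their entries are transforms of independent kernels on $[0,1]$ with linear bounds. The matrices $X_i,Y_i,Z_i$ are polynomials in $s$ of degree at most two, with rational coefficients, except that $X_2$ also depends affinely on $e^{-s}$.

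Hence $\Omega$ is analytic and bounded in the closed right half plane. For a small computable rational $\delta>0$, one has $\|\Omega(j\omega)\|<1$ whenever $|\omega|\notin[1/2,3/2]$. Inside this range, $\|\Omega\|\le|L|$, and $|L|<1$ except at $\omega=\pm1$. By the maximum principle, $I-\Omega$ can be singular in the closed right half plane only at $\pm j$.

By step 2, a null vector at $j$ satisfies all links. Conversely, since $L(j)=j$, any solution of the links becomes a null vector on choosing $\Theta=e^{-s(\pi/2-1)}I$.

*Step 4: realization.* Divide $Y_i$ and $Z_i$ by $(s+1)^3$, divide $X_i$ by $(s+1)^6$, and multiply $L$ by $(s+1)^{18}$. This leaves $\Omega$ unchanged and makes all rational blocks stable and strictly proper. Stable state space realizations of the blocks turn $v=\Omega v$ into

$$s\xi=F_0\xi+e^{-s}F_1\xi+F_2\xi'',\qquad\xi'=F_3\xi,\qquad\xi''=\Delta\xi' \tag{24}$$

with rational matrices $F_i$ and $\Delta=\operatorname{diag}(\Delta_1,\Delta_2,\Delta_3)$. For $\operatorname{Re}s\ge0$, these equations have a nonzero solution exactly when $I-\Omega(s)$ is singular.

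Let $V$ and $W$ be the transforms of $1$ and $1-\tau$ on $[0,1]$, so that $sW=1-V$. In the closed right half plane $W$ has no zeros, since $W(0)=1/2$ and $|V(s)|<1$ for $s\ne0$. There, (24) is equivalent to

$$\xi=\Xi,\qquad\xi'=F_3\Xi,\qquad\xi''=\Delta\xi'$$

where $\Xi$ stands for $V\xi+W(F_0\xi+e^{-s}F_1\xi+F_2\xi'')$. These are the equations $x=M(s)x$ of a band with piecewise linear bounds on $[0,2]$. This band is TI-stable exactly when the instance of (S) has no solution. ∎

## 4. Algorithm

Although TV-stability cannot be decided, it can always be confirmed when it holds. Scale time so that $\bar\tau=1$, and let $\mu\ge1$ in (3) be an integer. As in Oettli & Prager (1964), a locally bounded Borel function $x$ solves (1) for some admissible kernel, up to an additive error of norm at most $\delta$, exactly when

$$|x-\hat A*x|\le R*|x|+\delta \tag{25}$$

To see sufficiency, take the entries $\hat a_{il}(\tau)+\vartheta_i(t)r_{il}(\tau)\operatorname{sgn}x_l(t-\tau)$ with suitable $|\vartheta_i|\le1$. Write $\mathcal E[x]=|\hat A*x|+R*|x|$, so that $|x|\le\mathcal E[x]$ for solutions.

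For positive integers $T$ and $J$, a *candidate* is a function on $[-1,T)$ that is constant on cells of length $J^{-2}$ and takes values in $J^{-1}\mathbb Z^n$. It must be bounded by $1$ on $[-1,0)$ and by $\mu3^{\mu T}$ elsewhere. There are finitely many candidates.

**Lemma 7**

One can compute an integer $K_T$, independent of $J$, with the following property. For each solution with $\|\varphi\|\le1$, some candidate $\tilde x$ satisfies (25) with $\delta=K_T/J$, as well as $|\mathcal E[\tilde x]-\mathcal E[x]|\le K_T/J$, on $[0,T)$.

Proof:

On each block of length $1/J$, rearrange every component of $x$ increasingly, sample it at the cell midpoints, and round towards zero. The block integrals of $x$ and $|x|$ change by $O(J^{-2})$. Since $\hat A$ and $R$ have bounded variation, $\hat A*x$ and $R*|x|$ are Lipschitz and change by $O(1/J)$. Each new value is within $1/J$ of the essential range of the same component on the same block. Both inequalities follow, with constants computable from (3) and the data. ∎

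**Algorithm:**

1. Take the next pair $(T,J)$ in an enumeration of all pairs with $J\ge4K_T$.
2. List the candidates that satisfy (25) on $[0,T)$ with $\delta=K_T/J$. This only requires sign tests on univariate polynomials.
3. If all of them satisfy $\mathcal E\le1/4$ on $[T-1,T)$, stop. Otherwise, return to step 1.

**Theorem 4**

The algorithm stops if and only if the band is TV-stable. Hence, for every fixed $n\ge3$, TV-stability is equivalent to the halting problem. Moreover, for such $n$, no effectively checkable sequence of sufficient conditions for TV-stability becomes necessary at an order computable from the bounds.

Proof:

If the algorithm stops, Lemma 7 shows that the norm of every history is at least halved in time $T$. Since the band is invariant under time shifts, it is TV-stable.

Conversely, if the band is TV-stable, choose $T$ so that $\mathcal E\le1/8$ on $[T-1,T)$ for all solutions with $\|\varphi\|\le1$. By (25) and Gronwall's inequality, every listed candidate is within $e^{\mu T}K_T/J$ of such a solution. So the test succeeds for large $J$.

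The equivalence follows from Theorem 1 and Lemma 1. Finally, checking a sequence of conditions up to a computable order at which it is exact would decide TV-stability. ∎

## 5. Examples

**Example 1**

Take the machine with one state and one symbol that always moves right. Lemma 2 gives $B=4$ and the legal sequence $1/4,1/2,1/4,\dots$. The resulting band is TI-stable, yet it sustains a square wave of period $2H+3/4$. Thus it passes the exact frequency domain test and has no common LK functional of any form.

**Example 2**

Take the aperiodic immortal machine of Lemma 1. By parts (c) and (d) of Theorem 1, this gives a band with three states and rational data in which every periodic kernel is exponentially stable, while some kernel sustains an oscillation forever. So examining all periodic kernels does not settle robust stability.

**Example 3**

Apply Lemma 1 and Theorem 1 to a program that halts on finding a contradiction in ZFC set theory. If ZFC is consistent, the resulting band is not TV-stable. By Gödel's second incompleteness theorem, this cannot be proved in ZFC.

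## 6. Conclusion

Robust stability under time-varying interval kernels was shown to be equivalent to the halting problem in every dimension from three onwards. Any terminating method that certifies a common LK functional for such systems must therefore be conservative. For time-invariant kernels, conservatism can be removed when the widths are piecewise constant. Removing it for general splines in all dimensions is exactly as hard as Problem (S). These results concern exact decisions and do not rule out approximating stability margins, and no efficiency is claimed for the algorithms. The time-varying problem with one or two states, or with a prescribed bound on the rate of variation, is not settled here.

**References**

Aleksandrova, I. V. (2026). Delay Lyapunov matrix and the exponential test functions framework. arXiv:2612.07226.

Bajodek, M., Gouaisbaut, F., & Seuret, A. (2023). Necessary and sufficient stability condition for time-delay systems arising from Legendre approximation. *IEEE Transactions on Automatic Control*, *68*(10), 6262-6269.

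Blondel, V. D., Bournez, O., Koiran, P., & Tsitsiklis, J. N. (2001). The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences*, *62*(3), 442-462.

Blondel, V. D., Cassaigne, J., & Nichitiu, C. (2002). On the presence of periodic configurations in Turing machines and in counter machines. *Theoretical Computer Science*, *289*(1), 573-590.

Blondel, V. D., & Tsitsiklis, J. N. (2000). The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, *41*(2), 135-140.

Gomez, M. A., Egorov, A. V., & Mondié, S. (2019). Lyapunov matrix based necessary and sufficient stability condition by finite number of mathematical operations for retarded type systems. *Automatica*, *108*, 108475.

Hooper, P. K. (1966). The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic*, *31*(2), 219-234.

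Jungers, R. M., D'Innocenzo, A., & Di Benedetto, M. D. (2012). Feedback stabilization of dynamical systems with switched delays. arXiv:1207.5119.

Krein, M. G., & Nudelman, A. A. (1977). *The Markov Moment Problem and Extremal Problems*. American Mathematical Society.

Macintyre, A., & Wilkie, A. J. (1996). On the decidability of the real exponential field. In *Kreiseliana* (pp. 441-467). A K Peters.

McCallum, S., & Weispfenning, V. (2012). Deciding polynomial-transcendental problems. *Journal of Symbolic Computation*, *47*(1), 16-31.

Melchor-Aguilar, D. (2016). New results on robust exponential stability of integral delay systems. *International Journal of Systems Science*, *47*(8), 1905-1916.

Melchor-Aguilar, D., Kharitonov, V., & Lozano, R. (2010). Stability conditions for integral delay systems. *International Journal of Robust and Nonlinear Control*, *20*(1), 1-15.

Moore, C. (1990). Unpredictability and undecidability in dynamical systems. *Physical Review Letters*, *64*(20), 2354-2357.

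Morales-Sánchez, A., & Melchor-Aguilar, D. (2013). Robust stability conditions for integral delay systems with exponential kernels. *IFAC Proceedings Volumes*, *46*(3), 132-137.

Oettli, W., & Prager, W. (1964). Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik*, *6*, 405-409.

Ortiz, R., Egorov, A., & Mondié, S. (2022). Necessary and sufficient stability conditions for integral delay systems. *International Journal of Robust and Nonlinear Control*, *32*(6), 3152-3174.

Taghavian, H. (2020). A systematic approach towards robust stability analysis of integral delay systems with general interval kernels. arXiv preprint.

*Uniform stability of continuous-time switched linear systems is undecidable*. Preprint, arXiv:2612.44214.
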